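# Nonexistence and Multiplicity of Gaussian Branches in Sparse Bayesian Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent large-system analysis of sparse Bayesian learning assigns a scalar Gaussian law to regular stationary branches, and a chi-square null law when the noise variance is learned. It leaves open whether such branches exist and how many there can be. We study both questions for $m\times n$ sensing matrices with independent Gaussian entries and $m/n\to\delta$. The first result is a lower bound for *tame* stationary points, which have at most $m$ active coordinates, a nonsingular active Hessian, bounded estimate energy, and a uniformly integrable response spectrum. At every such point and for every observation, the squared normalized fields on any fraction $\nu>\delta$ of the coordinates remain asymptotically at Kolmogorov distance at least $(1-\delta/\nu)/105$ from every mixture of noncentral chi-square laws with one degree of freedom. Hence, with learned noise variance, the Gaussian law fails at all tame points for every $\delta<1$ and every signal. The threshold is sharp: for every $\delta>1$ we construct a signal for which the law holds at a tame joint optimum. With fixed noise variance and sufficiently small $\delta$, we construct one signal law and noise level with any prescribed number of coexisting local evidence maxima. Each obeys the Gaussian law, their reconstruction errors differ, and the evidence ranks them in any prescribed order.

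## I. Introduction

Sparse Bayesian learning (SBL) assigns a variance to each coefficient of a linear model and fits these variances by maximizing the evidence [2], [3]. Xiao and Slock [1] analyzed its stationary points for large underdetermined Gaussian systems. Under regularity assumptions on a selected branch, they obtained a scalar Gaussian law, three balance equations, and a formula for the mean-square error (MSE). With the noise variance also fitted, they obtained a parameter-free chi-square null law. Their statements are conditional on the branch. Two natural improvements would be to prove that a suitable branch exists and that its limit is unique. We show that neither is possible in general.

Learned SBL noise variances are known to be unreliable and biased toward zero [4], [5]. For separable nonconvex penalties, replica calculations give a stability condition of de Almeida–Thouless type [6], [7] and predict coexisting fixed points [8], [9]. Vilucchio *et al.* [10] proved the replica formula under this condition by matching Gordon's inequality with approximate message passing (AMP). Montanari and Saeed [11] characterize local minima of nonconvex empirical risks by Kac–Rice methods. These results do not cover the SBL penalty, which is nonseparable and depends on the sensing matrix [12]. To our knowledge, neither a lower bound on the error of the chi-square law nor an example of coexisting SBL branches was known.

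The lower bound rests on a conflict between two requirements. Stationarity in the noise variance sets the pruning threshold at exactly one standard deviation. A Gaussian field then places so much mass just above the threshold that a stable response requires more measurements than unknowns. The multiplicity result rests on an inverse problem: for small $\delta$, the signal law can be chosen to give the limiting objective any smooth shape on an interval, up to scale.

We prove three results.

1. Theorem 1 bounds the distance to the chi-square family at all tame stationary points, uniformly over observations. It rules out the learned-noise law at tame points throughout $\delta<1$, which is the entire regime of [1].
2. Theorem 2 shows that this law is attained, for suitable signals, at every $\delta>1$.
3. Theorem 3 constructs arbitrarily many coexisting fixed-noise branches at small $\delta$, in any prescribed evidence order.

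Both constructions use a realization criterion, Proposition 1. Its proof combines the strategy of [10] with Celentano's idea of applying a Gaussian comparison after conditioning on AMP [13]. Additional steps handle the nonseparable determinant and the exact adaptive response.

*Notation:* Vectors and matrices are bold, $\circ$ is the Hadamard product, and $\|\cdot\|$ is the Euclidean or operator norm. The variable $G$ is standard Gaussian and independent of all other scalar variables. The Kolmogorov distance is $d_{\rm K}$. Sequences may be indexed by any infinite set of dimensions $n$.

## II. Problem Formulation and Tame Stationary Points

### A. Gaussian Model and Evidence Objective

Let
$$
\mathbf y=\mathbf A\mathbf x+\mathbf v,\qquad A_{ji}\overset{\rm iid}{\sim}\mathcal N(0,1/m),\qquad \mathbf v\sim\mathcal N(\mathbf 0,\sigma_0^2\mathbf I),\qquad m/n\to\delta\in(0,\infty).\tag{1}
$$
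The noise is independent of $\mathbf A$, and $\sigma_0>0$. The signal is deterministic and uniformly bounded, and its empirical law converges to $P_X$.

For variances $\boldsymbol\gamma\ge\mathbf 0$ and model noise variance $\tau>0$, put $\boldsymbol\Gamma=\operatorname{diag}(\boldsymbol\gamma)$, $\mathbf C=\tau\mathbf I+\mathbf A\boldsymbol\Gamma\mathbf A^{\mathsf T}$, and $\mathbf Q=\mathbf C^{-1}$. Maximizing the evidence means minimizing
$$
\mathcal L(\boldsymbol\gamma,\tau)=\log\det\mathbf C+\mathbf y^{\mathsf T}\mathbf Q\mathbf y .
$$
Write $\mathbf r=\mathbf Q\mathbf y$, $p_i=\mathbf a_i^{\mathsf T}\mathbf r$, and $d_i=\mathbf a_i^{\mathsf T}\mathbf Q\mathbf a_i$, where $\mathbf a_i$ is the $i$th column. The posterior mean has entries $\mu_i=\gamma_ip_i$, and $\mathrm{MSE}_n=\|\boldsymbol\mu-\mathbf x\|^2/n$. A Karush–Kuhn–Tucker (KKT) point satisfies $p_i^2\le d_i$, with equality on $\mathcal S=\{i:\gamma_i>0\}$.

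### B. Adaptive Response and Scalar Law

Let $\mathbf G=\mathbf A_{\mathcal S}^{\mathsf T}\mathbf Q\mathbf A_{\mathcal S}$ and $\mathbf D=\operatorname{diag}(p_i)_{i\in\mathcal S}$. The active Hessian and the response of $\mathbf r$ to $\mathbf y$ are [1]
$$
\mathbf H=2\mathbf D\mathbf G\mathbf D-\mathbf G\circ\mathbf G,\qquad
\mathbf J=\mathbf Q-2\mathbf Q\mathbf A_{\mathcal S}\mathbf D\mathbf H^{-1}\mathbf D\mathbf A_{\mathcal S}^{\mathsf T}\mathbf Q .\tag{2}
$$
Define
$$
\eta_n=\tfrac1m\operatorname{tr}\mathbf Q,\qquad h_n=\tfrac1m\operatorname{tr}\mathbf J,\qquad V_n=\tfrac1m\|\mathbf r\|^2,\qquad U_i=p_i+h_n\mu_i .
$$
The *scalar Gaussian law* of [1] states that, for bounded Lipschitz $\psi$,
$$
\frac1n\sum_i\Big\{\psi(x_i,U_i)-\mathbb E_G\,\psi\big(x_i,h_nx_i+\sqrt{V_n}\,G\big)\Big\}\to0 .\tag{3}
$$
Since $\partial_\tau\mathcal L=m(\eta_n-V_n)$, an interior joint stationary point has $V_n=\eta_n$. There, (3) predicts the law $\chi_1^2$ for $U_i^2/\eta_n$ at null coordinates.

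### C. Tame Stationary-Point Class

**Definition 1 (Tame sequence).** A sequence of KKT points is *tame* if $|\mathcal S|\le m$, $\mathbf H$ is invertible, $\|\boldsymbol\mu\|^2=O(\tau n)$, and the eigenvalues $\lambda_k$ of $\tau\mathbf J$ satisfy
$$
\lim_{K\to\infty}\limsup_n\frac1m\sum_k|\lambda_k|\,\mathbf 1_{\{|\lambda_k|>K\}}=0 .
$$
A random sequence is *tame in probability* if every subsequence has a further subsequence that is almost surely tame.

The last condition holds whenever $\|\tau\mathbf J\|_{\rm F}^2=O(n)$. Saddle points and vanishing Hessian gaps are allowed.

The assumptions of [1] imply tameness, but they also impose $\gamma_i\le\gamma_{\max}$. That bound keeps $\max_i|U_i|$ bounded in probability, so it is incompatible with a nondegenerate Gaussian limit. We therefore study the conclusions of [1] on the larger tame class, which Section V shows to contain branches satisfying (3).

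## III. Lower Bound Under Joint Noise Variance Estimation

Put $Y_i=U_i/\sqrt{\eta_n}$, and let $\widehat P_N$ be the empirical law of $(Y_i^2)_{i\in N}$. Let $\mathcal C$ consist of the laws of $(Z+G)^2$, where $Z$ is any real random variable. These are the mixtures of noncentral $\chi_1^2$ laws.

**Theorem 1 (Distance from the chi-square family).** *For almost every sequence of sensing matrices, the following holds for all observations $\mathbf y$, all $\tau>0$, and every tame sequence of KKT points. If $N\subseteq\{1,\dots,n\}$ and $|N|/n\to\nu>\delta$, then*
$$
\liminf_n\ \inf_{P'\in\mathcal C}d_{\rm K}(\widehat P_N,P')\ \ge\ \frac{1-\delta/\nu}{105}.\tag{4}
$$

*Proof:* See Appendix B.

Thus at most about $m$ of the $n$ statistics can jointly look chi-square. The observation, $\tau$, and $N$ may all depend on $\mathbf A$, and the constant does not depend on the bounds in Definition 1.

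**Corollary 1 (Failure of the learned-noise laws).** *Assume (1) with $\delta<1$, and let $\tau$ stay in a compact subset of $(0,\infty)$. Almost surely, every tame sequence has the following properties.*

*(i) If it satisfies (3), then $\liminf\eta_n/V_n\ge1+(1-\delta)/26$. In particular, no tame sequence of interior joint stationary points satisfies (3).*

*(ii) If $V_n=\eta_n$ and the fraction of zero entries of $\mathbf x$ tends to $\nu>\delta$, then the empirical law of $U_i^2/V_n$ on those entries has Kolmogorov distance at least $(1-\delta/\nu)/105-o(1)$ from $\chi_1^2$.*

*Proof:* See Appendix B.

By (i), $\partial_\tau\mathcal L$ is positive and at least of order $m$ wherever a tame underdetermined sequence obeys the Gaussian law. The evidence then always favors a smaller noise variance.

## IV. Realization of Scalar Solutions

### A. Scalar Potential

Define
$$
\phi(u)=\min_{t\ge0}\{u^2/t+\log(1+t)\},
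$$
with $0/0=0$. The minimizer $t(u)$ satisfies $|u|=t/\sqrt{1+t}$ and $t\le1+u^2$. For $u>0$, we have $\phi'=2/\sqrt{1+t}$ and $\phi''=-2/(2+t)$. Hence $\phi(u)+u^2/2$ is convex. Put
$$
M(y;h,\eta)=\min_\mu\{h(\mu-y)^2+\phi(\sqrt\eta\,\mu)\}.
$$
If $\rho=h/\eta>1/2$, the minimizer $\hat x(y)$ is unique and vanishes exactly when $|y|\le\sqrt\eta/h$. With $t=t(\sqrt\eta\,\hat x)$, its derivative is
$$
F=\mathbf 1_{\{t>0\}}\frac{\rho(2+t)}{\rho(2+t)-1}\le\frac{2\rho}{2\rho-1}.\tag{5}
$$
For a state $\mathbf z=(s,\eta,\tau)$ and $X\sim P_X$, set
$$
\Phi(\mathbf z;h)=h(s^2+\sigma_0^2)-\tau h^2s^2+\tau\eta-1-\log\eta+\frac{\mathbb E M(X+sG;h,\eta)-hs^2}{\delta}.
$$
This function is strictly concave in $h$. Let $\Phi^*(\mathbf z)=\sup_{h>0}\Phi(\mathbf z;h)$.

Evaluate $\hat x$, $t$, and $F$ at $X+sG$. When $h>\eta/2$, Gaussian integration by parts shows that stationarity of $\Phi$ in $(\eta,s,h)$ is equivalent to
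$$
1=\tau\eta+\frac1\delta\mathbb E\frac t{1+t},\qquad
1=\tau h+\frac1\delta\mathbb EF,\qquad
s^2=\sigma_0^2+\frac1\delta\mathbb E(\hat x-X)^2 .\tag{6}
$$
With $V=h^2s^2$, these are the resolvent balance, the adaptive-response balance, and the MSE relation of [1]. They imply its noise balance. Stationarity in $\tau$ adds $V=\eta$.

### B. Realization Criterion

**Proposition 1 (Gaussian branches).** *Assume (1). Let $\mathcal B\subset(0,\infty)^3$ be a compact box of states. Its $s$- and $\eta$-sides are nondegenerate, and its $\tau$-side is either a point (fixed noise) or a nondegenerate interval (learned noise). Suppose that:*

- *on $\mathcal B$, the supremum defining $\Phi^*$ is attained at some $h(\mathbf z)>\eta/2$;*
- *the set $\mathcal Z$ of minimizers of $\Phi^*$ over $\mathcal B$ lies in the relative interior of $\mathcal B$;*
- *$\kappa:=\delta^{-1}\mathbb EF^2<1$ on $\mathcal Z$.*

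*Then, with probability tending to one, $\mathcal L$ has a local minimizer with $\mathbf H\succ0$, taken over $\boldsymbol\gamma$ or over $(\boldsymbol\gamma,\tau)$, respectively. These minimizers are tame in probability and satisfy (3) in probability. For some random $\mathbf z_n=(s,\eta,\tau)\in\mathcal Z$ and $h=h(\mathbf z_n)$,*
$$
(\eta_n,h_n,V_n,\hat\tau,\mathrm{MSE}_n,\mathcal L/m)=\big(\eta,h,h^2s^2,\tau,\delta(s^2-\sigma_0^2),\min_{\mathcal B}\Phi^*\big)+o_{\rm P}(1),\tag{7}
$$
*where $\hat\tau$ is the model noise variance at the minimizer.*

*Proof:* See Appendix C.

We call such a sequence a *Gaussian branch*. Every state in $\mathcal Z$ solves (6).

## V. Sharpness and Coexisting Branches

### A. The Threshold $\delta=1$

**Theorem 2 (Learned noise above the threshold).** *For every $\delta>1$ and $\sigma_0>0$, there is a two-point law $P_X$, with an atom at zero, for which model (1) has a Gaussian branch of joint local minimizers in $(\boldsymbol\gamma,\tau)$. On this branch, the empirical law of $U_i^2/V_n$ over the coordinates drawn from that atom converges in probability to $\chi_1^2$.*

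*Proof:* See Appendix D.

### B. Arbitrarily Many Fixed-Noise Branches

By scaling, we may take $\tau=1$.

**Theorem 3 (Prescribed branches and evidence order).** *Fix an integer $K\ge2$, numbers $1/\sqrt2<\rho_1<\dots<\rho_K<1$, a permutation $\varsigma$ of $\{1,\dots,K\}$, and $\epsilon>0$. For every sufficiently small $\delta$, there exist $\sigma_0>0$, $c>0$, and a law $P_X$ on $\{0\}\cup(1,\sqrt2)$ such that model (1), with $\tau=1$, has $K$ Gaussian branches for the same data. With probability tending to one,*
$$
|h_n^{(j)}-\rho_j|+|\eta_n^{(j)}-1|<\epsilon\qquad(j\le K),
$$
$$
\mathrm{MSE}_n^{(j)}\ge\mathrm{MSE}_n^{(j+1)}+c,\qquad
\mathcal L^{(\varsigma(j))}\le\mathcal L^{(\varsigma(j+1))}-cm\qquad(j<K).
$$

*Proof:* See Appendix D.

The branchwise form of the results in [1] therefore cannot be replaced by a unique limit, or by any uniform bound on the number of limits. When $\varsigma$ is the identity, choosing the highest evidence among these $K$ optima selects the one with the largest error.

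## VI. Conclusion

With learned noise variance, the scalar Gaussian law is attainable at tame points for every $\delta>1$ and for no $\delta<1$. With fixed noise variance and small $\delta$, it can hold on arbitrarily many branches whose evidence ranking is unrelated to their accuracy. We have not treated $\delta=1$, described non-tame stationary points, or determined which branch is globally optimal or is reached by a given algorithm. The constant in (4) is not optimized.

## Appendix A. Uniform Spectral Estimates

Almost surely, $\|\mathbf A\|=O(1)$, $\max_i|\|\mathbf a_i\|^2-1|\to0$, and the matrices $\mathbf a_i\mathbf a_i^{\mathsf T}$ are linearly independent for large $n$. The last property gives $\mathbf G\circ\mathbf G\succ0$. Write $t_i=\eta_n\gamma_i$ and $\chi_i=\mathbf 1_{\{\gamma_i>0\}}$.

**Lemma 1.** *Almost surely, the following hold for all parameter sequences, including those depending on $\mathbf A$, along which $\tau$ has a positive finite limit.*

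*(a) Suppose the empirical law of $\mathbf b\in\mathbb R^n$ converges to that of a real variable $B$. Then the spectral law of $\tau\mathbf I+\mathbf A\operatorname{diag}(\mathbf b)\mathbf A^{\mathsf T}$ converges to a probability law $\varrho$. For $\operatorname{Im}z>0$, its transform $g=\int(\lambda-z)^{-1}d\varrho$ is the unique solution with $\operatorname{Im}g>0$ of*
$$
\frac1g=\tau-z+\frac1\delta\mathbb E\frac B{1+Bg}.\tag{8}
$$

*(b) If $\boldsymbol\gamma\ge\mathbf 0$ and $\sum_i\gamma_i=O(n)$, then $\eta_n$ is bounded away from zero, and*
$$
1=\tau\eta_n+\frac1m\sum_i\frac{t_i}{1+t_i}+o(1),
$$
$$
\log\det\mathbf C=\sum_i\log(1+t_i)+m(\tau\eta_n-1-\log\eta_n)+o(n).
$$

*(c) Under the conditions of (b), $\mathbf E=\mathbf A^{\mathsf T}\mathbf Q\mathbf A-\operatorname{diag}(\eta_n/(1+t_i))$ satisfies $\sum_{i,j}E_{ij}^4=o(n)$.*

*Proof:* For nonrandom parameters, (a) is the theorem of Silverstein and Bai [14]. We obtain uniformity from concentration at speed $n^2$, as in [15].

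First let $\mathbf b$ and $\boldsymbol\gamma$ be bounded. Consider the resolvent trace in (a), $\operatorname{tr}\mathbf Q$, and $\operatorname{tr}(\boldsymbol\Pi\mathbf A^{\mathsf T}\mathbf Q\mathbf A)$ for a signed permutation matrix $\boldsymbol\Pi$. On $\{\|\mathbf A\|\le C\}$, each is $O(\sqrt n)$-Lipschitz in the Frobenius norm. Their Lipschitz extensions therefore deviate from their means by $\epsilon n$ with probability at most $2e^{-c\epsilon^2n^2}$. A parameter grid of mesh $1/n$, together with all choices of $\boldsymbol\Pi$, has $e^{O(n\log n)}$ elements. A union bound and the Borel–Cantelli lemma reduce the claims to nonrandom parameters. This proves (a) in the bounded case.

For nonrandom $\boldsymbol\gamma$, the off-diagonal entries of $\mathbf E$ have mean zero by column sign symmetry. The diagonal entries tend to zero in mean, uniformly in $i$, by the Sherman–Morrison formula and concentration of Gaussian quadratic forms. Hence $\max_{\boldsymbol\Pi}|\operatorname{tr}\boldsymbol\Pi\mathbf E|=o(n)$, uniformly over bounded $\boldsymbol\gamma$.

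Since $\|\mathbf E\|=O(1)$, each row and column has $O(\epsilon^{-2})$ entries of modulus above $\epsilon$. A fraction of order $\epsilon^2$ of all such entries can thus be chosen in distinct rows and columns, and they extend to a permutation. Their total number is therefore $o(n)$. It follows that $\sum E_{ij}^4\le\epsilon^2O(n)+o(n)$, which proves (c) in the bounded case.

In general, truncate the parameters at a large level. By tightness, this is a perturbation of arbitrarily small relative rank. It changes spectral distribution functions and $\eta_n$ arbitrarily little. It changes $\mathbf A^{\mathsf T}\mathbf Q\mathbf A$ by a matrix of bounded norm and small relative rank. This gives (a) and (c).

For (b), Jensen's inequality gives $\eta_n\ge(\tau+m^{-1}\sum\gamma_i\|\mathbf a_i\|^2)^{-1}$. Pass to a subsequence on which the empirical law of $\boldsymbol\gamma$ converges. The first identity is (8) at $z=0$. Bounded first moments make the logarithms uniformly integrable. After division by $m$, the limits of both sides of the second identity have $\tau$-derivative $\lim\eta_n$, and both equal $\log\tau+o(1)$ as $\tau\to\infty$. They therefore coincide. ∎

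**Lemma 2.** *(a) If $d_i\le p_i^2$ on $\mathcal S$, then $\sum_i\gamma_i\|\mathbf a_i\|^2\le\|\mathbf A\|^2\|\boldsymbol\mu\|^2+\tau m$.*

*(b) Consider KKT points with $\mathbf H$ invertible that satisfy the conditions of Lemma 1(b). Suppose $\eta_n\to\eta$ and the empirical law of $(\chi_i,t_i)$ converges to that of $(\chi,t)$. Then $\mathbf J$ is invertible, and the spectral law of $\mathbf J^{-1}$ converges to the law $\varrho$ of Lemma 1(a) with*
$$
B=-\chi(2+t)/\eta .
$$

*Proof:* (a) Let $\Theta=\operatorname{tr}\mathbf A\boldsymbol\Gamma\mathbf A^{\mathsf T}$. The Cauchy–Schwarz inequality gives
$$
\Theta^2\le\Big(\sum_i\gamma_i^2d_i\Big)\operatorname{tr}(\mathbf A^{\mathsf T}\mathbf C\mathbf A)\le\|\boldsymbol\mu\|^2\|\mathbf A\|^2(\tau m+\Theta),
$$
which implies the claim.

(b) Woodbury's identity applied to (2) gives
$$
\mathbf J^{-1}=\mathbf C-2\mathbf A_{\mathcal S}\mathbf D(\mathbf G\circ\mathbf G)^{-1}\mathbf D\mathbf A_{\mathcal S}^{\mathsf T}.
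$$
By Lemma 1(c), $\mathbf G\circ\mathbf G-\operatorname{diag}(d_i^2)$ has squared Frobenius norm $o(n)$. It is thus the sum of a matrix of rank $o(n)$ and a matrix of norm $o(1)$. Also, $d_i=\eta/(1+t_i)+o(1)$ for all but $o(n)$ indices.

Given $\epsilon>0$, choose $c>0$ such that at most $\epsilon n$ indices have $d_i<c$, and raise those diagonal entries to $c^2$. Inversion preserves the rank of a difference, and $p_i^2=d_i$ on $\mathcal S$. Hence $\mathbf J^{-1}$ differs from
$$
\tau\mathbf I+\mathbf A\operatorname{diag}\big(\chi_i(\gamma_i-2/d_i)\big)\mathbf A^{\mathsf T}
$$
by a matrix of rank $O(\epsilon n)$ plus a matrix of norm $o(1)$. Apply Lemma 1(a) and let $\epsilon\downarrow0$. ∎

## Appendix B. Proof of the Lower Bound

### A. Limiting Constraints

Rescaling $\mathbf y$ and $\boldsymbol\gamma$ leaves $Y_i$ and tameness unchanged, so take $\tau=1$. Lemma 2(a) gives $\sum\gamma_i=O(n)$. Start with a subsequence attaining the lower limit in (4). Refine it so that $\eta_n\to\eta>0$, $h_n\to h$, and the empirical law of $(\mathbf 1_{\{i\in N\}},\chi_i,t_i,|Y_i|)$ converges to that of $(\iota,\chi,t,Y)$.

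Put $\rho=h/\eta$. The KKT conditions and Lemma 1(c) give
$$
\chi=0\Rightarrow t=0,\ Y\le1;\qquad \chi=1\Rightarrow Y^2=\frac{(1+\rho t)^2}{1+t};\qquad \mathbb E\chi\le\delta .
$$
If $\mathbb E\chi=0$, then $Y\le1$ almost surely, whereas every member of $\mathcal C$ has mass above $0.31$ on $(1,\infty)$. The bound then holds, so assume $\mathbb E\chi>0$.

By Lemma 2(b) and uniform integrability, $\int|\lambda|^{-1}d\varrho<\infty$ and $h=\int\lambda^{-1}d\varrho=\lim_{\epsilon\downarrow0}g(\mathrm i\epsilon)$. The imaginary part of (8) gives
$$
\mathbb E\,|Bg/(1+Bg)|^2<\delta .
$$
Fatou's lemma shows that $1+Bh\ne0$ almost surely, and the $L^2$ bound permits passage to the limit in (8). Set
$$
F=\frac{Bh}{1+Bh}=\chi\,\frac{\rho(2+t)}{\rho(2+t)-1}.
$$
Together with Lemma 1(b), we obtain
$$
h=1-\frac{\mathbb EF}\delta,\qquad \eta=1-\frac1\delta\mathbb E\frac t{1+t},\qquad \mathbb EF^2\le\delta .\tag{9}
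$$
If $\rho\le0$, then $F<1$ on $\{\chi=1\}$, so (9) gives $h>0$. If $\rho\ge1$, then $F>1$ there, so (9) gives $h<\eta$. Both are contradictions. Hence $0<\rho<1$. With $\bar\rho=1-\rho$, (9) yields
$$
\mathbb Ew=\delta,\qquad w:=\frac1{\bar\rho}\Big(F-\frac{\rho t}{1+t}\Big).\tag{10}
$$

There are two kinds of active marks. If $\rho(2+t)<1$, then $F<0$, $w<0$, and $Y\le1$. Call the remaining active marks *outer*. They include every mark with $Y>1$. On an outer mark, put $P=(1+t)^{-1/2}$ and $f=F-1>0$. Direct substitution gives
$$
Y=\frac\rho P+\bar\rho P,\qquad R:=\frac\rho P-\bar\rho P=\sqrt{Y^2-4\rho\bar\rho},\tag{11}
$$
$$
f=\frac PR=\frac{Y/R-1}{2\bar\rho},\qquad w=1+\frac{f+\rho P^2}{\bar\rho}\le1+\frac{1+\rho^2}{\bar\rho}f .\tag{12}
$$
The last inequality uses $R\le\rho/P$.

### B. A Separating Test Function

Let $q=\Pr(|G|>1)=0.31731\ldots$ and $c_0=\sqrt{2/(\pi e)}=0.48394\ldots$. We construct a decreasing function $\zeta:(1,\infty)\to[0,52]$ such that
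$$
\mathbb E[1+\zeta(Y);\,Y>1]\le\delta,\qquad \mathbb E[\zeta(|G|);\,|G|>1]\ge1-q .\tag{13}
$$

*Case 1: $\rho\le\sqrt2-1$.* Here (12) gives $w\le1+2f$ on outer marks. Thus $F^2>w$ on all active marks, contradicting (9) and (10). This case cannot occur.

*Case 2: $\sqrt2-1<\rho\le0.6$.* Let $k=1-2\bar\rho/(1+\rho^2)\in(0,1)$. The quantity $F^2-(1-k)w$ is nonnegative on all marks and, by (12), is at least $k+f^2$ on outer marks. Its mean is at most $k\delta$. Therefore
$$
\mathbb E[1+f^2/k;\,Y>1]\le\delta .
$$
The polynomial $(1-\rho)^2(\rho^2+2\rho-1)$ increases on $[0.4,0.6]$, so $4\bar\rho^2k\le0.3584/1.16<0.31$. Also, $4\rho\bar\rho\ge0.96$. The first inequality in (13) thus holds with
$$
\zeta(y)=\frac1{0.31}\Big(\frac y{\sqrt{y^2-0.96}}-1\Big)^2\le\frac{16}{0.31}<52 .
$$
For the second, substitute $u=\sqrt{y^2-0.96}$ and use $y\ge1$:
$$
\begin{aligned}
0.31\,\mathbb E[\zeta(|G|);|G|>1]
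&=c_0\int_{0.2}^\infty\Big(\frac yu+\frac uy-2\Big)e^{-(u^2-0.04)/2}\,du\\
&\ge c_0\int_{0.2}^1\frac{(1-u)^2}u\Big(1-\frac{u^2}2\Big)du\\
&\ge c_0\Big(\log5-1.12-\frac1{24}\Big)>0.216 .
\end{aligned}
$$
Since $0.216/0.31>0.69>1-q$, (13) follows.

*Case 3: $0.6<\rho<1$.* All active marks are outer. Regard $P=2\rho/(y+R)$ and $f=P/R$ as functions of $y>1$ through (11), and take
$$
\zeta=\frac{f+\rho P^2}{\max(\bar\rho,0.24)} .
$$
This function decreases. Since $P(1)=1$ and $R(1)=2\rho-1>0.2$, it is at most $25$. Equations (10) and (12) give the first inequality in (13).

We have $P'=-f$ and $yP=\rho+\bar\rho P^2$. Integration by parts gives
$$
\mathbb E[f+\rho P^2;\,|G|>1]=c_0-\rho q+(2\rho-1)\mathbb E[P^2;\,|G|>1]\ge0.1666+0.3173\,\bar\rho .
$$
For $\bar\rho\le0.4$, this exceeds $0.6827\max(\bar\rho,0.24)$. Hence (13) holds again.

### C. Completion of Theorem 1 and Corollary 1

Let $\Lambda(y)=\mathbf 1_{\{y>1\}}(1+\zeta(y))$. Its total variation is at most $105$. Since $\Lambda-1$ changes sign only at $y=1$, every real $a$ satisfies
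$$
\mathbb E\Lambda(|a+G|)-1=e^{-a^2/2}\,\mathbb E\big[(\Lambda(|G|)-1)\cosh(aG)\big]\ge e^{-a^2/2}\cosh(a)\,\mathbb E[\Lambda(|G|)-1]\ge0 .
$$
Thus $\mathbb E\Lambda(|Z+G|)\ge1$ for every $Z$. In contrast, (13) gives $\mathbb E[\Lambda(Y)\mid\iota=1]\le\delta/\nu$. Integration by parts shows that the conditional law of $Y$ has Kolmogorov distance at least $(1-\delta/\nu)/105$ from every law of $|Z+G|$.

The latter laws have densities bounded by one. Weak convergence therefore transfers the bound to the empirical laws, uniformly in $Z$. Squaring preserves Kolmogorov distance, which proves Theorem 1.

Corollary 1(ii) is immediate. For (i), pass to a subsequence on which $(\eta_n,h_n,V_n)$ converges. The claim is trivial if the limit $V$ is zero, so assume $V>0$. By (3), the empirical law of $Y_i$ converges to that of $Z+aG$, where $a^2=V/\eta$. Theorem 1 with $\nu=1$ excludes $a\ge1$. For $a<1$, differentiating the Gaussian distribution function in its scale gives
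$$
\frac{1-\delta}{105}\le d_{\rm K}(|Z+aG|,|Z+G|)\le c_0\log\frac1a\le0.242\log\frac\eta V .
$$
This proves (i). ∎

## Appendix C. Proof of the Realization Criterion

### A. A Constrained Problem

Put $s(\boldsymbol\mu)^2=\sigma_0^2+\|\boldsymbol\mu-\mathbf x\|^2/m$, now regarding $\boldsymbol\mu$ as a free variable. Define
$$
\mathcal G(\boldsymbol\mu,\boldsymbol\gamma,\tau)=\frac{\|\mathbf y-\mathbf A\boldsymbol\mu\|^2}\tau+\sum_i\frac{\mu_i^2}{\gamma_i}+\log\det\mathbf C .
$$
Minimizing over $\boldsymbol\mu$ gives $\mathcal L$, with the posterior mean as the unique minimizer. For a large constant $K_0$, consider the compact set
$$
\mathcal K=\Big\{(\boldsymbol\mu,\boldsymbol\gamma,\tau):\ \boldsymbol\gamma\ge\mathbf 0,\ (s(\boldsymbol\mu),\eta_n(\boldsymbol\gamma,\tau),\tau)\in\mathcal B,\ \textstyle\sum_i\gamma_i\le K_0n\Big\}.
$$
It does not depend on $\mathbf v$. Let $(\hat{\boldsymbol\mu},\hat{\boldsymbol\gamma},\hat\tau)$ be a measurably chosen minimizer of the lower semicontinuous function $\mathcal G$ on $\mathcal K$. By Lemma 1(b), uniformly on $\mathcal K$,
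$$
\mathcal G/m\ge\mathcal F(\boldsymbol\mu,\eta_n,\tau)-o(1),\tag{14}
$$
where
$$
\mathcal F(\boldsymbol\mu,\eta,\tau)=\frac{\|\mathbf y-\mathbf A\boldsymbol\mu\|^2}{m\tau}+\frac1m\sum_i\phi(\sqrt\eta\,\mu_i)+\tau\eta-1-\log\eta .
$$

### B. Upper Bound by Message Passing

Fix $\mathbf z\in\mathcal Z$. Put $h=h(\mathbf z)$ and $\omega=\mathbb EF/\delta=1-\tau h$. Start from $\mathbf e^0=\sqrt{\delta(s^2-\sigma_0^2)}\,\mathbf 1$ and $\mathbf u^{-1}=\mathbf 0$, and iterate
$$
\mathbf b^k=\mathbf A\mathbf e^k-\omega\mathbf u^{k-1},\quad \mathbf u^k=\mathbf v-\mathbf b^k,\quad \boldsymbol\xi^k=\mathbf e^k+\mathbf A^{\mathsf T}\mathbf u^k,\quad \mathbf e^{k+1}=\hat x(\mathbf x+\boldsymbol\xi^k)-\mathbf x .
$$
State evolution for Lipschitz AMP [16, Thm. 1 and Cor. 2] gives the following empirical limits, in probability and with second moments, for fixed $k$.

- The vectors $(\boldsymbol\xi^j)_{j\le k}$ are centered jointly Gaussian and independent of $\mathbf x$. Their covariances are $\lim\langle\mathbf u^j,\mathbf u^l\rangle/m$.
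- The vectors $(\mathbf b^j)_{j\le k}$ are centered jointly Gaussian and independent of $\mathbf v$. Their covariances are $\lim\langle\mathbf e^j,\mathbf e^l\rangle/m$.

By (6), each $\boldsymbol\xi^j$ has limiting variance $s^2$.

Let $\xi,\xi'$ be centered jointly Gaussian variables of variance $s^2$, independent of $X$. A Hermite expansion and the inequality $1-c^j\le j(1-c)$ for $|c|\le1$ give
$$
\delta^{-1}\mathbb E[\hat x(X+\xi)-\hat x(X+\xi')]^2\le\kappa\,\mathbb E(\xi-\xi')^2 .\tag{15}
$$
As in [17], successive iterates therefore approach each other: $\lim_n\|\mathbf e^{k+1}-\mathbf e^k\|^2/m=O(\kappa^k)$.

Take $\boldsymbol\mu=\mathbf x+\mathbf e^k$ and $\mathbf r=(\mathbf y-\mathbf A\boldsymbol\mu)/\tau$. Up to errors whose norms divided by $\sqrt m$ vanish as $n\to\infty$ and then $k\to\infty$,
$$
\mathbf r\simeq h\mathbf u^k,\qquad \mathbf A^{\mathsf T}\mathbf r+h\boldsymbol\mu\simeq h(\mathbf x+\boldsymbol\xi^k).\tag{16}
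$$
Choose $\gamma_i=t(\sqrt\eta\,\mu_i)/\eta$. Lemma 1(b) and (6) give $\eta_n\to\eta$, so this triple belongs to $\mathcal K$ with probability tending to one. In the same iterated limit, $\mathcal G/m$ tends to
$$
\tau h^2s^2+\delta^{-1}\mathbb E\phi(\sqrt\eta\,\hat x)+\tau\eta-1-\log\eta=\Phi-h\,\partial_h\Phi=\Phi^*(\mathbf z).
$$
Consequently,
$$
\min_{\mathcal K}\mathcal G/m\le\min_{\mathcal B}\Phi^*+o_{\rm P}(1).\tag{17}
$$

### C. Lower Bound and Localization

Fix $k$. Let $\boldsymbol\Pi_1$ and $\boldsymbol\Pi_2$ project onto the spans of $(\mathbf e^j)_{j\le k}$ and $(\mathbf u^j)_{j\le k}$.

Both families have nonsingular limiting Gram matrices. Indeed, nonsingularity for the first family through time $j$ implies it for the second. Then $(\xi^0,\dots,\xi^j)$ has a positive density. Given $X$, the constant function and the nonconstant functions $\hat x(X+\xi^l)-X$, $l\le j$, are linearly independent. This advances the induction.

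Define $\mathbf T_1\mathbf e^j=\mathbf b^j$ and $\mathbf T_2\mathbf u^j=\boldsymbol\xi^j$, and let both maps vanish on the orthogonal complements. Condition on $\mathbf v$ and on all $\mathbf A\mathbf e^j$ and $\mathbf A^{\mathsf T}\mathbf u^j$ with $j\le k$. Gaussian conditioning [17] gives
$$
\mathbf A\overset d=\mathbf T_1+\mathbf T_2^{\mathsf T}+\boldsymbol\Pi_2^\perp\widetilde{\mathbf A}\boldsymbol\Pi_1^\perp+\mathbf R,\qquad\|\mathbf R\|=o_{\rm P}(1),\tag{18}
$$
where $\widetilde{\mathbf A}$ is an independent copy of $\mathbf A$ and $\mathbf R$ is determined by the conditioning. To verify the bound on $\mathbf R$, note that state evolution and integration by parts give
$$
\langle\boldsymbol\xi^l,\mathbf e^j\rangle=\omega\langle\mathbf u^l,\mathbf u^{j-1}\rangle+o_{\rm P}(m),\qquad
\langle\mathbf b^l,\mathbf u^j\rangle=-\langle\mathbf e^l,\mathbf e^j\rangle+o_{\rm P}(m).
$$
Thus $\mathbf R\mathbf e^j$ and $\mathbf R^{\mathsf T}\mathbf u^j$ have norm $o_{\rm P}(\sqrt m)$, while $\boldsymbol\Pi_2^\perp\mathbf R\boldsymbol\Pi_1^\perp=\mathbf 0$.

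We use Gordon's inequality [18], [19] in the following form. Let $\mathbf e$ and $\mathbf r$ be continuously parametrized by compact sets, let $\psi$ be a continuous function of the parameters, and let $\mathbf g,\mathbf g'$ be independent standard Gaussian vectors. Then
$$
\Pr\big(\min\max\{\mathbf r^{\mathsf T}\widetilde{\mathbf A}\mathbf e+\psi\}<c\big)\le2\Pr\Big(\min\max\Big\{\frac{\|\mathbf e\|\mathbf r^{\mathsf T}\mathbf g'+\|\mathbf r\|\mathbf e^{\mathsf T}\mathbf g}{\sqrt m}+\psi\Big\}\le c\Big).
$$

Consider $(\boldsymbol\mu,\eta',\tau')$ with $\mathbf z'=(s',\eta',\tau')\in\mathcal B$, where $s'=s(\boldsymbol\mu)$. Write $\mathbf e=\boldsymbol\mu-\mathbf x$. In $\mathcal F$, use
$$
\|\mathbf v-\mathbf A\mathbf e\|^2/\tau'\ge\max_{\|\mathbf r\|^2\le Cm}\{2\mathbf r^{\mathsf T}(\mathbf v-\mathbf A\mathbf e)-\tau'\|\mathbf r\|^2\},
$$
with $C$ large. Apply Gordon's inequality conditionally to (18). Up to $o_{\rm P}(m)$, it replaces $\mathbf r^{\mathsf T}\mathbf A\mathbf e$ by $\mathbf r^{\mathsf T}\mathbf b(\mathbf e)+\mathbf e^{\mathsf T}\boldsymbol\xi(\mathbf r)$, where
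$$
\mathbf b(\mathbf e)=\mathbf T_1\mathbf e+\|\boldsymbol\Pi_1^\perp\mathbf e\|\frac{\mathbf g'}{\sqrt m},\qquad
\boldsymbol\xi(\mathbf r)=\mathbf T_2\mathbf r+\|\boldsymbol\Pi_2^\perp\mathbf r\|\frac{\mathbf g}{\sqrt m}.
$$
These are combinations of finitely many vectors with bounded coefficients. The following limits are therefore uniform in $\mathbf e$. With $\mathbf u=\mathbf v-\mathbf b(\mathbf e)$,
$$
\|\mathbf u\|^2/m=s'^2+o_{\rm P}(1),\qquad\|\mathbf u-\mathbf u^k\|^2=\|\mathbf e-\mathbf e^k\|^2+o_{\rm P}(m).
$$
Moreover, $(\boldsymbol\xi(\mathbf u),\boldsymbol\xi^k)$ is empirically Gaussian and independent of $\mathbf x$, with covariance equal to the Gram matrix of $(\mathbf u,\mathbf u^k)$ divided by $m$.

Choose $\mathbf r=h'\mathbf u$, where $h'=h(\mathbf z')$. Complete the square in $\mathbf e-\boldsymbol\xi(\mathbf u)$ and use the strong convexity of the problem defining $M$. The auxiliary objective is then at least
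$$
\Phi^*(\mathbf z')+\Big(h'-\frac{\eta'}2\Big)\frac{\|\boldsymbol\mu-\hat x_{\mathbf z'}(\mathbf x+\boldsymbol\xi(\mathbf u))\|^2}m-o_{\rm P}(1).\tag{19}
$$
By (15) and the triangle inequality, the norm in (19) is at least
$$
(1-\sqrt\kappa)\|\mathbf e-\mathbf e^k\|-\|\mathbf e^{k+1}-\mathbf e^k\|-\sqrt m\,\big(\epsilon(\mathbf z')+o_{\rm P}(1)\big).\tag{20}
$$
Here $\epsilon(\mathbf z')\to0$ as $\mathbf z'\to\mathbf z$, independently of $k$.

Fix $\epsilon>0$. For each $\mathbf z\in\mathcal Z$, choose a sufficiently small neighborhood and a sufficiently large $k$. By (19) and (20), on that neighborhood the condition $\|\mathbf e-\mathbf e^k\|\ge\epsilon\sqrt m$ forces $\mathcal F$ to exceed $\min\Phi^*$ by a positive constant, with probability tending to one. Finitely many such neighborhoods cover $\mathcal Z$. Outside their union, the first term of (19) gives a positive gap. Also, (19) gives $\mathcal F\ge\min\Phi^*-o_{\rm P}(1)$ everywhere.

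By (14) and (17), the constrained minimizer thus has its state near $\mathcal Z$ and lies within $\epsilon\sqrt m$ of a corresponding AMP iterate. Let $\mathbf z_n$ be a nearest point of $\mathcal Z$ to its state. Since $\epsilon$ is arbitrary, (16) proves (7), except for the assertion about $h_n$. It also proves (3) with $h(\mathbf z_n)$ in place of $h_n$, and
$$
\mathbf v^{\mathsf T}\mathbf r/m=\sigma_0^2h(\mathbf z_n)+o_{\rm P}(1).\tag{21}
$$

The constraints are inactive with probability tending to one. The state is interior, so convexity makes $\hat{\boldsymbol\mu}$ the posterior mean. By continuity of that mean, $(\hat{\boldsymbol\gamma},\hat\tau)$ locally minimizes $\mathcal L$ subject to $\sum\gamma_i\le K_0n$. Decreasing a positive $\gamma_i$ is feasible, so $d_i\le p_i^2$ on $\mathcal S$. Lemma 2(a) then makes this last constraint inactive when $K_0$ is large. We have obtained a local minimizer of $\mathcal L$.

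### D. Identification of the Adaptive Response

Work on the event that $\|\mathbf A\|\le C$ and $\mathcal W(\mathbf v)=\min_{\mathcal K}\mathcal G$ is finite. This event depends only on $\mathbf A$ and has probability tending to one. Let $\tau_-$ be the least value of $\tau$ in $\mathcal B$.

The function $\mathcal W(\mathbf v)-\|\mathbf v\|^2/\tau_-$ is a minimum of concave functions, so it is concave. By Alexandrov's theorem [20], $\mathcal W$ has a second-order expansion almost everywhere. Its distributional Laplacian is $\operatorname{tr}\nabla^2\mathcal W$ plus a nonpositive singular measure. Gaussian integration by parts gives
$$
\mathbb E[\mathbf v^{\mathsf T}\nabla\mathcal W\mid\mathbf A]\le\sigma_0^2\,\mathbb E[\operatorname{tr}\nabla^2\mathcal W\mid\mathbf A].\tag{22}
$$

When the constraints are inactive, $\mathcal W(\mathbf v+\mathbf d)$ is at most $\mathcal L$ evaluated at the observation $\mathbf y+\mathbf d$ and the variances $\hat{\boldsymbol\gamma}+\boldsymbol\Delta$. This holds for small $\mathbf d$ and small $\boldsymbol\Delta$ supported on $\mathcal S$, with equality at zero. Comparing expansions gives $\nabla\mathcal W=2\mathbf r$ and, for all $\mathbf d$ and $\boldsymbol\Delta$,
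$$
\tfrac12\mathbf d^{\mathsf T}\nabla^2\mathcal W\,\mathbf d\le\mathbf d^{\mathsf T}\mathbf Q\mathbf d-2\boldsymbol\Delta^{\mathsf T}\mathbf D\mathbf A_{\mathcal S}^{\mathsf T}\mathbf Q\mathbf d+\tfrac12\boldsymbol\Delta^{\mathsf T}\mathbf H\boldsymbol\Delta .
$$
Local minimality gives $\mathbf H\succeq0$. If $\mathbf H\boldsymbol\Delta=\mathbf 0$, scaling $\boldsymbol\Delta$ in this inequality forces $\mathbf A_{\mathcal S}\mathbf D\boldsymbol\Delta=\mathbf 0$. Then $\boldsymbol\Delta^{\mathsf T}(\mathbf G\circ\mathbf G)\boldsymbol\Delta=0$, so $\boldsymbol\Delta=\mathbf 0$. Hence $\mathbf H\succ0$, which also implies $|\mathcal S|\le m$. Minimizing over $\boldsymbol\Delta$ yields
$$
k_n:=\frac{\operatorname{tr}\nabla^2\mathcal W}{2m}\le h_n .\tag{23}
$$

We next bound $h_n$ above. Pass to a subsequence on which the preceding limits hold almost surely. For each outcome, consider any further subsequence with $\mathbf z_n\to\mathbf z$.

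For $\rho>1/2$, the function $(1+\rho t)^2/(1+t)$ increases strictly from one. The limiting field has no atoms. The KKT conditions and Lemma 1(c) therefore identify the limit of $(\chi_i,t_i)$ as $(\mathbf 1_{\{t>0\}},t)$, with $t$ as in (6). Lemma 2(b) applies.

Following [21], solve (8) for $z$ as a function of $g$. This function is analytic near $g=h$, since $h>\eta/2$. It vanishes at $h$ by (6), and its derivative there is $(1-\kappa)/h^2>0$. By uniqueness in (8), its local inverse is the transform of $\varrho$. Thus $\varrho$ has no mass near zero, and $\int\lambda^{-1}d\varrho=h$. Since $\mathbf J\preceq\mathbf Q\preceq\mathbf I/\tau_-$, Fatou's lemma gives
$$
h_n\le h(\mathbf z_n)+o_{\rm P}(1).\tag{24}
$$

Finally, $\|\nabla\mathcal W\|\le C(\|\mathbf v\|+\sqrt m)$ supplies uniform integrability in (21). Hence (22) gives $\liminf\mathbb E[k_n-h(\mathbf z_n)]\ge0$ on our event. The variable $k_n-h(\mathbf z_n)$ is bounded above by $1/\tau_-$, and its positive part tends to zero in probability by (23) and (24). It therefore tends to zero in probability. This proves $h_n=h(\mathbf z_n)+o_{\rm P}(1)$.

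The spectral laws of $\mathbf J$ are bounded above and converge together with their means along the subsequences just considered. They are consequently uniformly integrable, which proves tameness in probability. ∎

## Appendix D. Proofs of the Constructions

### A. Proof of Theorem 2

Put $\theta=1-1/\delta>0$. Let $P_X$ have mass $\epsilon$ at zero and mass $1-\epsilon$ at $L$. Since $\phi(u)=1+2\log|u|+o(1)$ as $|u|\to\infty$,
$$
\Phi-\frac{1-\epsilon}\delta(1+2\log L)\ \longrightarrow\ h(\theta s^2+\sigma_0^2)-\tau h^2s^2+\tau\eta-1-\theta\log\eta
$$
as $L\to\infty$ and $\epsilon\to0$, locally uniformly on $\{h>\eta/2\}$. The maximum of the limit over $h$ is
$$
\frac{(\theta s^2+\sigma_0^2)^2}{4\tau s^2}+\tau\eta-1-\theta\log\eta .
$$
Minimizing successively over $s$, $\eta$, and $\tau$ gives the unique minimizer
$$
s^2=\sigma_0^2/\theta,\qquad\eta=\theta/\sigma_0^2,\qquad\tau=\sigma_0^2,
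$$
at which $h=\eta$.

Take a small box around this point. Concavity in $h$ gives uniform convergence of the maximizers and maxima on the box. The first two conditions of Proposition 1 thus hold for large $L$ and small $\epsilon>0$. By (5) and bounded convergence, $\kappa\to1/\delta<1$, which gives the third. The null law follows from (3). ∎

### B. Designing the Limiting Potential

**Lemma 3.** *Let $[a,b]\subset(1/\sqrt2,1)$, and let $w$ be a smooth function on $[a,b]$. For every sufficiently small $\lambda>0$, there exist $\beta>0$ and a finite positive measure $\pi$ on $[1/b,1/a]$ such that*
$$
W(\rho):=\frac1\rho+\beta\rho+\int M(x;\rho,1)\,\pi(dx)=\text{const}+\lambda w(\rho),\qquad\rho\in[a,b].
$$

*Proof:* Parametrize the amplitudes by $x=1/r$, $r\in[a,b]$, and regard $\pi$ as a measure in $r$. The envelope theorem gives $\partial_\rho M=(x-\hat x)^2$.

For $\rho\le r$, we have $\hat x=0$. For $\rho>r$, we have $\rho(x-\hat x)=(1+t)^{-1/2}$ and $\partial_\rho\hat x=(x-\hat x)F/\rho>0$. Therefore
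$$
W''(\rho)=\frac2{\rho^3}\Big(1-\int_{r<\rho}k(\rho,r)\,\pi(dr)\Big),\qquad k=\frac F{1+t}.
$$
The kernel $k$ is smooth and positive on the triangle $a\le r\le\rho\le b$. It decreases in both $\rho$ and $t$, while $t$ increases with $\rho$. Hence $\partial_\rho k<0$ on this triangle.

Set $\psi(\rho)=1-\lambda\rho^3w''(\rho)/2$. Give $\pi$ an atom of mass $\alpha=\psi(a)/k(a,a)$ at $r=a$ and a density $\varpi$ solving
$$
k(\rho,\rho)\varpi(\rho)=\psi'(\rho)-\alpha\,\partial_\rho k(\rho,a)-\int_a^\rho\partial_\rho k(\rho,r)\varpi(r)\,dr .
$$
For small $\lambda$, this Volterra equation has a positive forcing term and a positive kernel. Its Neumann series gives a continuous positive solution. Integrating the equation gives $\int_{r\le\rho}k\,d\pi=\psi(\rho)$, so $W''=\lambda w''$.

To match first derivatives, take
$$
\beta=\lambda w'(b)+b^{-2}\Big(1-\int\frac{d\pi}{1+t}\Big),
$$
with $t$ evaluated at $\rho=b$. On the triangle, $F\ge1+c$ for some $c>0$ independent of $\lambda$. The integral is therefore at most $\psi(b)/(1+c)$, so $\beta>0$ for small $\lambda$. ∎

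### C. Proof of Theorem 3

Choose $[a,b]\subset(1/\sqrt2,1)$ and disjoint compact intervals $I_j\subset(a,b)$ with $\rho_j$ in the interior of $I_j$. Choose a smooth $w$ whose unique minimizer on $I_j$ is $\rho_j$, with
$$
w(\rho_{\varsigma(1)})<\dots<w(\rho_{\varsigma(K)}).
$$
Apply Lemma 3 with $\lambda$ so small that
$$
W'(\theta)+2(1-\theta)/\theta^2>0\qquad\text{on }[a,b].\tag{25}
$$
Put $\ell=2\log(1/\delta)$ and $\sigma_0^2=\beta/\ell$. Let $P_X$ equal $(\delta/\ell)\pi$ on the nonzero amplitudes, with its remaining mass at zero. Define the box $\mathcal B_j$ by
$$
s=\frac1{\theta\sqrt\ell},\quad\theta\in I_j,\qquad|\eta-1|\le\ell^{-1/3},\qquad\tau=1 .
$$
In what follows, $o(1)$ refers to $\delta\to0$. Uniformly on these boxes and for $h$ in a compact subset of $(1/2,\infty)$,
$$
\ell\Phi=\ell(\eta-1-\log\eta)+\Psi(\theta,h)-\mathcal N+o(1),
$$
where
$$
\Psi(\theta,h)=h(\theta^{-2}+\beta)-h^2\theta^{-2}+\int M(x;h,1)\,d\pi,
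$$
$$
\mathcal N=\frac\ell\delta P_X(\{0\})\,\mathbb E\big[hs^2G^2-M(sG;h,\eta)\big].
$$

The bounds $2|u|-u^2/2\le\phi(u)\le2|u|$ imply
$$
\frac{(h|y|-\sqrt\eta)_+^2}h\le hy^2-M(y;h,\eta)\le\frac{(h|y|-\sqrt\eta)_+^2}{h-\eta/2}.
$$
Gaussian tail bounds then give $\mathcal N=\delta^{\,\theta^2/h^2-1+o(1)}$. For each fixed small $\epsilon'>0$, it follows that $\mathcal N\to0$ on $h\le\theta-\epsilon'$ and $\mathcal N\to\infty$ on $h\ge\theta+\epsilon'$.

The derivative $\partial_h\Psi(\theta,\theta)$ equals the left side of (25). By concavity, $\Psi(\theta,\cdot)$ is strictly increasing up to $\theta$. Thus, for small $\delta$, the value of $\Phi$ at $h=\theta-\epsilon'$ exceeds its values at $\theta-2\epsilon'$ and $\theta+\epsilon'$. Concavity of $\Phi$ locates its maximizer between the latter two points. Since $\mathcal N\ge0$ and $\Psi(\theta,\theta)=W(\theta)-1$, letting $\epsilon'\downarrow0$ gives, uniformly,
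$$
h(\mathbf z)=\theta+o(1),\qquad\ell\Phi^*=\ell(\eta-1-\log\eta)+W(\theta)-1+o(1).
$$

Hence $h(\mathbf z)>\eta/2$ on $\mathcal B_j$. The first term of $\ell\Phi^*$ diverges at both ends of the $\eta$-interval, and $W$ has its unique minimum on $I_j$ at $\rho_j$. All minimizers are therefore interior and satisfy $\theta\to\rho_j$ and $\eta\to1$. At these minimizers, (5) and (6) give
$$
\kappa\le\frac{2\rho}{2\rho-1}\,(1-h)\ \longrightarrow\ \frac{2\rho_j(1-\rho_j)}{2\rho_j-1}<1,
$$
where the last inequality is equivalent to $\rho_j>1/\sqrt2$.

Proposition 1 now applies to all $K$ boxes, for the same data. By (7), $h_n^{(j)}$ is close to $\rho_j$, $\eta_n^{(j)}$ is close to one, and
$$
\mathrm{MSE}_n^{(j)}=\frac\delta\ell\big(\rho_j^{-2}-\beta+o(1)\big)+o_{\rm P}(1),\qquad
\frac{\mathcal L^{(j)}}m=\frac{W(\rho_j)-1+o(1)}\ell+o_{\rm P}(1).
$$
Fixing $\delta$ sufficiently small and then letting $n\to\infty$ proves all the assertions. ∎

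## References

[1] F. Xiao and D. T. M. Slock, "Large-system analysis of sparse Bayesian learning," arXiv:2609.06560, 2026.

[2] M. E. Tipping, "Sparse Bayesian learning and the relevance vector machine," *J. Mach. Learn. Res.*, vol. 1, pp. 211–244, 2001.

[3] D. P. Wipf and B. D. Rao, "Sparse Bayesian learning for basis selection," *IEEE Trans. Signal Process.*, vol. 52, pp. 2153–2164, 2004.

[4] D. P. Wipf and B. D. Rao, "An empirical Bayesian strategy for solving the simultaneous sparse approximation problem," *IEEE Trans. Signal Process.*, vol. 55, pp. 3704–3716, 2007.

[5] S. Nannuru, K. L. Gemba, P. Gerstoft, W. S. Hodgkiss, and C. Mecklenbräuker, "Sparse Bayesian learning with uncertainty models and multiple dictionaries," arXiv:1704.00436, 2017.

[6] J. R. L. de Almeida and D. J. Thouless, "Stability of the Sherrington–Kirkpatrick solution of a spin glass model," *J. Phys. A*, vol. 11, pp. 983–990, 1978.

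[7] A. Sakata and Y. Xu, "Approximate message passing for nonconvex sparse regularization with stability and asymptotic analysis," arXiv:1711.02795, 2017.

[8] A. Sakata and T. Obuchi, "Perfect reconstruction of sparse signals with piecewise continuous nonconvex penalties and nonconvexity control," *J. Stat. Mech.*, 093401, 2021.

[9] K. Morita, F. Ricci-Tersenghi, and M. Ohzeki, "Phase transition in compressed sensing using log-sum penalty and adaptive smoothing," arXiv:2604.13511, 2026.

[10] M. Vilucchio, Y. Dandi, M. Pirio Rossignol, C. Gerbelot, and F. Krzakala, "Asymptotics of non-convex generalized linear models in high-dimensions: A proof of the replica formula," arXiv:2502.20003, 2025.

[11] A. Montanari and B. Saeed, "Topological trivialization in non-convex empirical risk minimization," arXiv:2602.14969, 2026.

[12] D. P. Wipf, B. D. Rao, and S. S. Nagarajan, "Latent variable Bayesian models for promoting sparsity," *IEEE Trans. Inf. Theory*, vol. 57, pp. 6236–6255, 2011.

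[13] M. Celentano, "Sudakov–Fernique post-AMP, and a new proof of the local convexity of the TAP free energy," *Ann. Probab.*, vol. 52, 2024.

[14] J. W. Silverstein and Z. D. Bai, "On the empirical distribution of eigenvalues of a class of large dimensional random matrices," *J. Multivariate Anal.*, vol. 54, pp. 175–192, 1995.

[15] A. Guionnet and O. Zeitouni, "Concentration of the spectral measure for large matrices," *Electron. Commun. Probab.*, vol. 5, pp. 119–136, 2000.

[16] R. Berthier, A. Montanari, and P.-M. Nguyen, "State evolution for approximate message passing with non-separable functions," arXiv:1708.03950, 2017.

[17] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Commun. Math. Phys.*, vol. 325, pp. 333–366, 2014.

[18] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," in *Geometric Aspects of Functional Analysis*. Springer, 1988, pp. 84–106.

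[19] C. Thrampoulidis, S. Oymak, and B. Hassibi, "Regularized linear regression: A precise analysis of the estimation error," in *Proc. COLT*, 2015, pp. 1683–1709.

[20] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*. CRC Press, 1992, ch. 6.

[21] J. W. Silverstein and S.-I. Choi, "Analysis of the limiting spectral distribution of large dimensional random matrices," *J. Multivariate Anal.*, vol. 54, pp. 295–309, 1995.
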